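\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The effective dimension of joint matrix distributions]{The effective dimension of joint discrete and continuous matrix distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the joint law of the absorption time of a Markov jump process with $p$ phases and the number of visits it pays to $k$ of them. The model has about $p^2$ parameters. We prove that its effective dimension is $k\sqrt p$, or $\min(k,m)\sqrt p$ when the counts are at most $m$. Up to logarithmic factors, this quantity gives both the metric entropy and the minimax risk of the model, with no restriction on the rates or on the transition graph. As an application, we obtain a penalty for choosing $p$ and $k$ which satisfies an oracle inequality and adapts to unknown smoothness, and we show that AIC and BIC lose a power of the sample size. The proof compares the spectral curves of two models by running their processes in alternation.
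\end{abstract}

\maketitle

\section{Introduction}

Phase-type distributions describe a positive quantity $Y$ as the lifetime of a hidden Markov jump process. \cite{BG} attached to this lifetime the number $N$ of visits to a set $E^+$ of phases. They showed that the resulting laws are dense among distributions on $\mathbb{R}_+\times\mathbb{N}$ and fitted them to claim sizes and claim counts. To use the model one has to choose two integers, the number $p$ of phases and the number $k=|E^+|$ of counted phases.

There is no accepted way of doing so. Bladt and Gardner count $p^2+k$ parameters, report that AIC and BIC charge too much for an additional phase, and select the size from plots of the likelihood. The difficulty is common to the whole field. \cite{ABM} propose penalties based on the Green matrix, \cite{Hu} identify over-parametrization as an obstacle to sieve estimation, and \cite{BY} point out that the true number of free parameters is hard to determine. The usual explanation is that representations are not unique. Removing that redundancy leaves $2p-1$ parameters in the univariate case, while the transform of the joint law has of the order of $pk$ coefficients.

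In this paper we show that these counts are still too large by a power of $p$. For data with counts up to $m$, the effective number of parameters is
\[
\min(k,m)\sqrt p
\]
up to logarithmic factors. It is the order of the metric entropy (Theorem \ref{thm:main}), it is a valid penalty (Theorem \ref{thm:oracle}), and divided by the sample size it is the minimax risk (Theorem \ref{thm:minimax}). Once $m\ge k$, the size of the counts enters only through its logarithm. In particular, no choice of $E^+$ gives more than about $p^{3/2}$ effective parameters. We also prove that AIC and BIC converge at a polynomially suboptimal rate, whichever of the three parameter counts above they use (Theorem \ref{thm:aic}).

The factor $\sqrt p$ is suggested by the theorem of \cite{AS}, according to which $Y$ has coefficient of variation at least $p^{-1/2}$. That bound does not survive conditioning on $N$. Given $N=n$, the variable $Y$ may use $np$ phases, and the joint density can concentrate along many thin strips whose positions depend on the parameters. Treating the values of $N$ separately costs a power of $m$, and treating the entries of the underlying Markov renewal kernel separately costs a factor $k^2$. We instead describe one model by its values along the spectral curve of a second, nearby model. The singularities of this description are counted by a process with $O(pk)$ states, in which the two models take turns and their clocks run in opposite directions. Only $O(k\sqrt p)$ of these singularities matter.

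Several of the tools have earlier sources. Lemma \ref{lem:count} is a counting version, for rewards of both signs, of the sector bound of \cite{DD}, and its comparison of eigenvalues with a numerical range is in the spirit of \cite{HS}. On the spectrum and the size of a Markov generator see also \cite{BL}; we claim no priority for the case of that lemma which concerns the eigenvalues of a generator. The trace argument in Lemma \ref{lem:cover} is adapted from \cite{Li}. The passage from entropy to likelihood follows \cite{BC} and \cite{WS}, and Lemma \ref{lem:approx} uses the Bernstein phase-type distributions studied by \cite{Hor}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:dim} determines the effective dimension, Section \ref{sec:app} applies the result to the choice of $p$ and $k$, and Section \ref{sec:con} gives a summary.

\section{Preliminaries on joint phase-type distributions}\label{sec:pre}

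We write $\mb e$ for a column of ones, $\mb A'$ for a transpose, $|\mb A|$ for the matrix of absolute values, and $\|\mb A\|$ for the largest row sum of $|\mb A|$. The open disc with centre $z$ and radius $r$ is $D(z,r)$. The letters $c$ and $C$ denote positive constants which may change from line to line and are absolute unless we say otherwise. Zeros and poles are counted with multiplicity.

\subsection{The joint model}
Let $(\al,\mb T)$ be a phase-type representation with exit vector $\mb t=-\mb T\mb e$. Assume that $\al$ is concentrated on $E^+$, and let $\al^+$ be its restriction to $E^+$. Let $Y$ be the absorption time, and let $N$ be one plus the number of jumps which land in $E^+$. For $1\le k\le p$, let $\F_{p,k}$ be the set of joint densities $f(y,n)$ obtained with at most $p$ phases and $|E^+|\le k$.

Write $\mb T=\mb T_0+\mb B\mb P$, where $\mb P$ consists of the rows of the identity indexed by $E^+$, and $\mb B$ holds the rates of the jumps landing in $E^+$. Put
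\[
\mb G(s)=\mb P(s\mb I-\mb T_0)^{-1}\mb B,\qquad \mb g(s)=\mb P(s\mb I-\mb T_0)^{-1}\mb t .
\]
Splitting a path at the counted jumps shows that the Laplace transform of $f(\cdot,n)$ is $\mathcal Lf(s,n)=\al^+\mb G(s)^{n-1}\mb g(s)$. Hence
\begin{equation}\label{eq:H}
H(s,z)=\mathbb E\left(e^{-sY}z^N\right)=z\al^+(\mb I-z\mb G(s))^{-1}\mb g(s).
\end{equation}

\subsection{M-matrices and kernels}
By an M-matrix we mean an invertible real matrix with nonpositive off-diagonal entries and a nonnegative inverse; see \citet[Chapter 6]{BP}. If $\mb A$ is an M-matrix and $\mb F\ge0$, then $\mb A-\mb F$ is an M-matrix exactly when $\mb A^{-1}\mb F$ has spectral radius less than one. If $\mb J\ge0$ is diagonal, then $\mb A+\mb J$ is an M-matrix, and $|(\mb A+s\mb J)^{-1}|\le\mb A^{-1}$ for $\Re s\ge0$.

A \emph{kernel of size $(p,k)$} is a $k\times k$ matrix function
\[
\mb G(s)=\mb P(\mb A+s\mb J)^{-1}\mb B\quad\text{with}\quad\mb G(0)\mb e\le\mb e,
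\]
where $\mb A$ is a $p\times p$ M-matrix, $\mb J\ge0$ is diagonal and $\mb P,\mb B\ge0$. It satisfies $\|\mb G(s)\|\le1$ for $\Re s\ge0$, and hence also at $s=\infty$. Constant substochastic matrices are kernels, and so are direct sums of kernels. After padding, the function $\mb G$ of any $f\in\F_{p,k}$ is a kernel of size $(p,k)$.

\subsection{Entropy and analytic continuation}
The \emph{$\delta$-entropy} of a set with respect to a pseudometric is the logarithm of the least number of parts of diameter at most $\delta$ into which it can be split.

We use the two-constants theorem \citep{Ran} in the following form. Let $|z|\le1$, $r\le1$ and $0<\theta<1$. Suppose that $\varphi$ is holomorphic on $D(z,r)$ with $|\varphi|\le b$, and that $|\varphi|\le a\le b$ on the part of $D(z,r)$ in the closed unit disc. That part contains a radius of $D(z,r)$, so
\begin{equation}\label{eq:two}
|\varphi|\le a^{1-\theta}b^{\theta}\quad\text{on }D(z,c_\theta r),
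\end{equation}
where $c_\theta>0$ depends only on $\theta$.

\section{The effective dimension}\label{sec:dim}

Sections \ref{sec:count} and \ref{sec:cover} contain two auxiliary results. In Section \ref{sec:aug} they are used to bound the entropy along the spectral curve of a fixed reference kernel. Section \ref{sec:refine} improves the reference one scale at a time, and Section \ref{sec:entropy} returns from transforms to densities. Throughout, $X$ is a number exceeding a large constant, and $\Lambda=\log X$.

\subsection{Counting weakly damped zeros}\label{sec:count}
For $\kappa\ge1$, let $\Sigma_\kappa=\{\omega\in\mathbb C:|\Im\omega|\le|\omega|/\kappa\}$.

\begin{lemma}\label{lem:count}
Let $\mb A$ and $\mb A-2|\mb E|$ be $n\times n$ M-matrices, where $\mb E$ is complex, and let $\mb J$ be a real diagonal matrix with entries of either sign. Then $\det(\mb A+\mb E+i\omega\mb J)$ has at most $14n/\kappa$ zeros in $\Sigma_\kappa$.
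\end{lemma}

\begin{proof}
Multiply all three matrices on the left and on the right by the diagonal matrices formed from $\mb e'(\mb A-2|\mb E|)^{-1}$ and $(\mb A-2|\mb E|)^{-1}\mb e$. Then $\mb A-2|\mb E|$ and $\mb A$ have positive row and column sums, so their symmetric parts are positive definite. With $\mb U=(\mb A+\mb A')/2$ we obtain
\begin{equation}\label{eq:E}
|\mb x^*\mb E\mb x|\le|\mb x|'|\mb E||\mb x|\le\tfrac12|\mb x|'\mb A|\mb x|\le\tfrac12\mb x^*\mb U\mb x,\qquad\mb x\in\mathbb C^n.
\end{equation}
Let $s_1\ge\dots\ge s_n$ be the singular values of the skew-symmetric matrix $\mb K=\frac12\mb U^{-1/2}(\mb A-\mb A')\mb U^{-1/2}$. By the matrix-tree theorem \citep{Cha}, a determinant is a homogeneous polynomial of degree $n$, with nonnegative coefficients, in the row sums and the negated off-diagonal entries. For $0\le\tau\le1$, each of these quantities for $\frac12((1+\tau)\mb A+(1-\tau)\mb A')$ lies between zero and $1+\tau$ times its value for $\mb U$. Therefore
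\begin{equation}\label{eq:tree}
\prod_{j=1}^n(1+\tau^2s_j^2)^{1/2}=\det(\mb I+\tau\mb K)\le(1+\tau)^n.
\end{equation}

Put $\mb L=\mb A+\mb E$. Its Hermitian part $\Re\mb L$ is at least $\mb U/2$. The zeros $\omega_1,\dots,\omega_\nu$ in $\Sigma_\kappa$ are reciprocals of eigenvalues of $-i\mb L^{-1}\mb J$. Let the columns of $\mb V$ be a basis of the corresponding invariant subspace, in which this operator has an upper triangular matrix $\boldsymbol\Theta$. The matrices $\mb L_V=\mb V^*\mb L\mb V$ and $\mb J_V=\mb V^*\mb J\mb V$ satisfy $\mb J_V=i\mb L_V\boldsymbol\Theta$. Since $\Re\mb L_V$ is positive definite, all leading principal minors of the Hermitian matrix $\mb J_V$ are nonzero. An upper triangular change of basis therefore makes $\mb J_V$ diagonal, with real entries $d_j$. Now $\mb L_V=-i\mb J_V\boldsymbol\Theta^{-1}$ is triangular with diagonal entries $-id_j\omega_j$, and Hadamard's inequality gives
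\[
\frac{|\det\mb L_V|}{\det\Re\mb L_V}\ge\prod_{j=1}^\nu\frac{|\omega_j|}{|\Im\omega_j|}\ge\kappa^\nu.
\]

The left side does not depend on the basis. In a $\mb U$-orthonormal basis, $\Re\mb L_V\ge\mb I/2$, and $\mb L_V$ is the sum of $\mb I$, a compression of $\mb K$, and a matrix which by \eqref{eq:E} has spectral norm at most one. Using \eqref{eq:tree},
\[
\kappa^\nu\le2^\nu\prod_{j\le\nu}(2+s_j)\le5^\nu\prod_{j\le\nu}(1+s_j^2)^{1/2}\le(5/\tau)^\nu e^{n\tau}.
\]
If $\kappa\ge5e$, the choice $\tau=5e/\kappa$ gives $\nu\le5en/\kappa$. Otherwise the claim follows from $\nu\le n$.
\end{proof}

\subsection{Harmonic functions on branched covers}\label{sec:cover}
A spectral curve may have of the order of $pk$ branch points, which is more than we can afford to record. The next lemma shows that they cost only a logarithm.

\begin{lemma}\label{lem:cover}
Let $\pi:S\to D(0,1)$ be a branched cover, possibly disconnected, with $k$ sheets and at most $B\ge1$ branch values. Give $S$ the area measure lifted from the disc, and let $0<\delta<1$.
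\begin{enumerate}
\item[(a)] The harmonic functions in the unit ball of $L^2(S)$ have $\delta$-entropy at most $Ck\log^4(2/\delta)$ in the supremum norm above $|\omega|\le1/4$.
\item[(b)] The part of $S$ above $|\omega|\le1/8$ can be split into $(2kB/\delta)^C$ pieces, on each of which every harmonic $h:S\to[-1,1]$ oscillates by at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum of $h^2$ over a fibre is subharmonic in $\omega$. Hence $|h(x)|$ is at most $C/\varepsilon$ times the $L^2$ norm of $h$ above $D(\pi(x),\varepsilon)$. Restriction from radius $\rho+\varepsilon$ to radius $\rho$, as an operator between spaces of square integrable harmonic functions, thus has squared Hilbert--Schmidt norm at most $Ck/\varepsilon^2$. It is the sum of an operator of rank at most $Ck/\varepsilon^2$ and one of norm at most $1/2$.

Pass from radius $1$ to radius $1/2$ in $q$ equal steps. The composition is within $2^{-q}$ of an operator of rank at most $Ckq^3$ and norm at most two. Take $q=\lceil C\log(2/\delta)\rceil$, cover a ball of that dimension, and apply the pointwise bound once more.

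(b) Add $0$ to the branch values, and let the points above them be pieces of their own. Write any other $\omega$ with $|\omega|\le1/8$ as $\beta+e^{-t+i\vartheta}$, where $\beta$ is a nearest branch value. Then $|\beta|\le1/4$ and $t\ge\log8$. Fix $\beta$, let $L=1+k\log(C/\delta)$, and call $t$ critical if it is within $L$ of $0$ or of $-\log|\beta'-\beta|$ for another branch value $\beta'$.

The cover is unbranched above $D(\omega,e^{-t})$. By the gradient estimate, $h$ oscillates by at most $\delta$ on each lift of $D(\omega,c\delta e^{-t})$. The points with critical $t$ are covered by $CBL/\delta^2$ such discs.

The other values of $t$ form at most $B+2$ intervals $I$. Above the annulus where $\operatorname{dist}(t,I)<L-1$, each component of $S$ is an unbranched cover of some degree $j\le k$, with coordinates $t$ and $\vartheta$. The $l$th Fourier coefficient of $h$ on it satisfies $h_l''=(l/j)^2h_l$ and $|h_l|\le1$. Hence $|h_l|\le1/\cosh(l(L-1)/j)$ on $I$. So for $t\in I$ the function $h$ is within $\delta/4$ of $h_0(t)$, which is affine and bounded by one. It suffices to cut $I$ into $\lceil4/\delta\rceil$ equal parts; if $I$ is unbounded, $h_0$ is constant.
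\end{proof}

\subsection{Augmenting the state space by a second process}\label{sec:aug}

\begin{lemma}\label{lem:curve}
Fix a kernel $\mb G_*$ of size $(p_*,k_*)$ and a complex number $w$ such that $|w-w_0|<(1-w_0)/2$ for some $w_0\in[0,1)$. Let $K\ge1$, and assume that $p,k,p_*,k_*$ and $(1-|w|)^{-1}$ are at most $X^K$. To each kernel $\mb G$ of size $(p,k)$ associate the function
\[
(\omega,\zeta)\mapsto\log\left|\det(\mb I-w\zeta\mb G(1+i\omega))\right|,
\]
where $\omega\in[-X,X]$ and $\zeta$ is an eigenvalue of $\mb G_*(1-i\omega)$. In the supremum norm, these functions have $X^{-K}$-entropy at most
\[
C_K\Lambda^5\left(k_*\sqrt p+kp_*/\sqrt p\right).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$. Put $\kappa=\sqrt p$ and $d=pk_*+kp_*$.

\emph{The alternating process.} Let each kernel run until its next count and then hand over to the other. This corresponds to the $d\times d$ matrix
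\[
\mb L_w(\omega)=\begin{pmatrix}(\mb A+(1+i\omega)\mb J)\otimes\mb I_{k_*}&-\mb B\otimes\mb P_*\\-w\,\mb P\otimes\mb B_*&\mb I_k\otimes(\mb A_*+(1-i\omega)\mb J_*)\end{pmatrix}.
\]
Let $a=\det(\mb A+(1+i\omega)\mb J)$ and $a_*=\det(\mb A_*+(1-i\omega)\mb J_*)$. Taking a Schur complement gives
\[
\Pi_w(\omega):=\det\mb L_w(\omega)=a^{k_*}a_*^k\det\bigl(\mb I-w\,\mb G(1+i\omega)\otimes\mb G_*(1-i\omega)\bigr).
\]
For $v\in[0,1)$, the matrix $\mb L_v(0)$ is an M-matrix, since $v\,\mb G(1)\otimes\mb G_*(1)$ has spectral radius less than one. With $\mb E=\mb L_w(0)-\mb L_{w_0}(0)$ we have $\mb L_{w_0}(0)-2|\mb E|=\mb L_{w_0+2|w-w_0|}(0)$. By Lemma \ref{lem:count}, $\Pi_w$ has at most $14d/\kappa$ zeros in $\Sigma_\kappa$. The same holds for $\Pi_0$.

\emph{The spectral curve.} The expression $a_*\det(\zeta\mb I-\mb G_*(1-i\omega))$ is a polynomial of degree at most $p_*$ in $\omega$ and of degree $k_*$ in $\zeta$. Let $S$ be the compact Riemann surface of its roots $\zeta$, with one component for each irreducible factor involving $\zeta$, repeated according to multiplicity. The projection $\pi$ to the $\omega$-sphere has $k_*$ sheets. By the degrees of the discriminants, it has at most $2p_*k_*$ finite branch values. Consider the meromorphic function
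\[
F(x)=\det\bigl(\mb I-w\zeta(x)\mb G(1+i\pi(x))\bigr),\qquad x\in S.
\]
Above the strip $|\Im\omega|\le1$ and above $\infty$, both kernels have norm at most one, so
\begin{equation}\label{eq:strip}
(1-|w|)^k\le|F|\le2^k.
\end{equation}

Above a finite point, $\zeta$ has at most as many poles as the leading coefficient $a_*$ has zeros. Also, $aF=\det(\mb A+(1+i\omega)\mb J-w\zeta\mb B\mb P)$ is a polynomial in $(\omega,\zeta)$ of degree at most $k$ in $\zeta$. Thus the number of poles of $F$ above a point is at most the order of $\Pi_0$ there. The product of $F$ over a fibre is $\Pi_w/\Pi_0$, so the number of zeros is at most the order of $\Pi_w$. Hence $F$ has at most $2d$ zeros and poles $x_j$, and at most $28d/\kappa$ of them lie above $\Sigma_\kappa$.

Let $\omega_j=\pi(x_j)$. Above each of the upper and lower half-planes, cancel the poles of $F$, or of $1/F$, by the factors $(\omega-\omega_j)/(\omega-\bar\omega_j)$. The maximum principle and \eqref{eq:strip} give
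\begin{equation}\label{eq:logF}
\bigl|\log|F(x)|\bigr|\le Ck\Lambda+\sum_j\log\left(1+\frac{2|\Im\omega|}{|\omega-\omega_j|}\right),\qquad\omega=\pi(x).
\end{equation}

\emph{The local decomposition.} Choose at most $C\kappa\Lambda$ discs $\Delta=D(\omega_0,\rho)$ with $\omega_0\in[-X,X]$ and $\rho=(1+|\omega_0|)/(4\kappa)$, such that they have bounded overlap and the discs $D(\omega_0,\rho/4)$ cover $[-X,X]$. Each $\Delta$ lies in the strip or in $\Sigma_\kappa$. There are therefore at most $Cd/\kappa$ pairs $(\Delta,x_j)$ with $\omega_j\in\Delta$.

Let $\mathfrak g$ be the Green function of $\pi^{-1}(\Delta)$, taken to be zero between different components. By the Lindel\"of principle it is at most the Green function of $\Delta$ at the projected points, so
\[
0\le\mathfrak g(x,x')\le\log\frac{2\rho}{|\pi(x)-\pi(x')|}.
\]
Above $\Delta$ we can write
\begin{equation}\label{eq:riesz}
\log|F|=h+\sum_{\omega_j\in\Delta}\pm\,\mathfrak g(\cdot,x_j)
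\end{equation}
with $h$ harmonic. When $\Delta$ is rescaled to the unit disc, \eqref{eq:logF} shows that $h$ has $L^2$ norm at most $X^C$.

\emph{The count.} The surface, the discs and the Green functions do not depend on $\mb G$. We have to determine \eqref{eq:riesz} at the points $x$ above the real points of $D(\omega_0,\rho/4)$. By Lemma \ref{lem:cover}(a), fixing all the functions $h$ there to within $X^{-K}/2$ costs entropy $Ck_*\kappa\Lambda^5$.

It remains to fix each $\mathfrak g(\cdot,x_j)$ to within $\delta=X^{-K}/(4d)$. Recall that $|\Im\omega_j|>1$, and let $\tau=c\delta/X$. If $\omega_j$ is within $\tau\rho$ of $\partial\Delta$, then $\mathfrak g(x,x_j)\le C\tau\le\delta$, and these positions form one piece. The other possible $\omega_j$ are covered by $C\tau^{-2}$ discs of radius $\tau\rho/16$ centred at such points. Above the concentric discs of radius $\tau\rho/2$, every $\mathfrak g(x,\cdot)$ is harmonic and bounded by $C\Lambda$. Lemma \ref{lem:cover}(b) thus splits the possible positions of $x_j$ into $X^C$ pieces on which every $\mathfrak g(x,\cdot)$ oscillates by at most $\delta$. Listing the disc, the sign and the piece for each pair $(\Delta,x_j)$ costs entropy $C\Lambda d/\kappa$.
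\end{proof}

\subsection{Refining the reference model}\label{sec:refine}
Assume that $X\ge\max(p,m)$, and put
\[
\xi=1-1/X,\qquad\varepsilon=X^{-3},\qquad\Gamma=X^{-2}\mathbb Z\cap[-X,X].
\]
For each $f\in\F_{p,k}$ fix a representation and define
\[
\mb G_1=\xi\mb G,\qquad\mb G_2=\xi\mb G+\varepsilon\mb u\mb v',\qquad\mb G_3=\xi\mb G+\varepsilon\mb g\al^+,
\]
with vectors $\mb u,\mb v\in[0,1]^k$ specified below. These are kernels of size $(p+1,k)$, of norm at most $1-1/(2X)$ on $\Re s\ge0$. The third recovers $H$. The second detects eigenvalues of $\mb G$ whose contributions to a determinant nearly cancel.

Unless another argument is shown, the kernels are evaluated at $1+i\omega$ with $\omega$ real. Let $Z_j(z)=\det(\mb I-z\mb G_j)$ and $\mb R(z)=(\mb I-z\mb G_1)^{-1}$. By the matrix determinant lemma and \eqref{eq:H},
\begin{equation}\label{eq:psi}
\begin{split}
\psi(z)&:=1-Z_2(z)/Z_1(z)=\varepsilon z\,\mb v'\mb R(z)\mb u,\\
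\chi(z)&:=1-Z_3(z)/Z_1(z)=\varepsilon z\,\al^+\mb R(z)\mb g=(\varepsilon/\xi)H(1+i\omega,\xi z).
\end{split}
\end{equation}
For $|z|\le1$ we have $\|\mb R(z)\|\le X$, so $|\psi|$ and $|\chi|$ are at most $1/X$.

Let $q=\lceil\Lambda\rceil$. We choose $\mb u$ and $\mb v$, depending on $f$, so that
\begin{equation}\label{eq:generic}
\bigl|\mb v'\mb G_1^{q-1}\mb R(z)^{q+1}\mb u\bigr|\ge X^{-C}\bigl\|\mb G_1^{q-1}\mb R(z)^{q+1}\bigr\|
\end{equation}
for all $\omega\in\Gamma$ and all $z$ in the unit disc which belong to the lattice $X^{-2}(\mathbb Z+i\mathbb Z)$. This is possible by a union bound over the $O(X^7)$ pairs $(\omega,z)$. Indeed, for independent uniform $\mb u,\mb v$ and a fixed matrix $\mb W$, conditioning on all but one coordinate of each vector in turn gives $\mathbb P(|\mb v'\mb W\mb u|<\tau^2\max|w_{ij}|)\le4\tau$.

For $|z|\le1$, let $r_f(z)$ be the minimum of $1$ and the distance from $z$ to the zeros of $Z_1Z_2Z_3$. It depends on $\omega$ and satisfies $r_f(z)\ge\max(1-|z|,1/(2X))$. For $0<\eta\le1$, put
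\[
d_\eta(f,\tilde f)=\max\bigl\{|\log Z_j(z)-\log\tilde Z_j(z)|:\ \omega\in\Gamma,\ |z|\le1-\eta,\ j\le3\bigr\},
\]
where the logarithms vanish at $z=0$. We first show that closeness inside the unit disc controls the position of the zeros outside it.

\begin{lemma}\label{lem:geometry}
There are absolute constants $K\ge10$ and $c_0>0$ such that $d_\eta(f,f_*)\le X^{-K}$ implies $r_f(z)\ge c_0r_{f_*}(z)$ for all $\omega\in\Gamma$ and $|z|\le1-\eta/2$.
\end{lemma}

\begin{proof}
Fix $\omega$ and such a point $z_1$, and let $r=r_{f_*}(z_1)$. Let $\psi_*$ be the function $\psi$ of $f_*$. Then $\log(1-\psi_*)$ is holomorphic on $D(z_1,r)$ and bounded by $2/X$ in the unit disc. On $D(z_1,r/2)$ its derivative is at most $4k/r$, so it is bounded by $CX$ there. By \eqref{eq:two} with $\theta=1/2$, there is $c_1\in(0,1)$ such that $|\psi_*|\le C$ on $D(z_1,2c_1r)$.

Let $\lambda\le c_1/5$ be a small constant, to be fixed below. If $1-|z_1|\ge\lambda r$, then $r_f(z_1)\ge\lambda r$ and we are done. Otherwise $\eta<2\lambda r$. Choose a lattice point $z_2$ with $1-|z_2|\ge3\lambda r$ and $|z_2-z_1|\le5\lambda r$. On $D(z_2,\lambda r)$ we have $|z|\le1-\eta$, so $|\psi-\psi_*|\le CX^{-K}$. By Cauchy's estimates, the $q$th Taylor coefficient of $\psi$ at $z_2$ has modulus at most
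\[
C(c_1r)^{-q}+CX^{-K}(\lambda r)^{-q}\le C(c_1r)^{-q},
\]
provided that $K\ge2\log(1/\lambda)$. This coefficient equals $\varepsilon\mb v'\mb G_1^{q-1}\mb R(z_2)^{q+1}\mb u$. Put $\mb W=\mb G_1\mb R(z_2)$. From \eqref{eq:generic} and $X\le e^q$ we get
\[
\|\mb W^{q+1}\|\le(C_1/r)^{q+1},
\]
where $C_1\ge1$ does not depend on $\lambda$ or $K$. Now fix $\lambda\le1/(20C_1)$, and then $K$.

We also have $\|\mb W\|\le1/(\lambda r)$. Hence the series
\[
\mb R(z)=\mb R(z_2)\sum_{j\ge0}(z-z_2)^j\mb W^j
\]
converges on $D(z_2,r/(2C_1))$, with norm at most $2X\sum_{j\le q}\lambda^{-j}\le X^C$. So on $D(z_1,r/(4C_1))$ the function $Z_1$ has no zeros, and $|\psi|,|\chi|\le X^C$. Since $|\psi|,|\chi|\le1/X$ in the unit disc, \eqref{eq:two} with a small $\theta$ gives $|\psi|,|\chi|<1$ on $D(z_1,c_0r)$. By \eqref{eq:psi}, this disc contains no zero of $Z_1Z_2Z_3$.
\end{proof}

\begin{lemma}\label{lem:step}
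Let $K$ be as in Lemma \ref{lem:geometry}. A subset of $\F_{p,k}$ of $d_\eta$-diameter at most $X^{-K}$ has $X^{-K}$-entropy at most $Ck\sqrt p\,\Lambda^7$ with respect to $d_{\eta/2}$.
\end{lemma}

\begin{proof}
Pick $f_*$ in the subset. Let $\mb G_*$ be the direct sum of its three kernels and the scalar kernel $1$, which has size $(3p+4,3k+1)$. Let $K'$ be a large constant. For each power of two $t\in[1/(16X),1/4]$, take $\lceil CK'\Lambda\rceil$ equally spaced points $w$ on the boundary of $D(1-t,t/4)$. Apply Lemma \ref{lem:curve} with accuracy $X^{-K'}$ for each of these $O(\Lambda^2)$ points and for each of $\mb G_1,\mb G_2,\mb G_3$. The common refinement of the resulting partitions has at most $\exp(Ck\sqrt p\,\Lambda^7)$ parts. We show that $d_{\eta/2}(f,\tilde f)\le X^{-K}$ for $f$ and $\tilde f$ in the same part.

Fix $\omega\in\Gamma$ and $j$, and let $\zeta$ be an eigenvalue of $\mb G_*(1-i\omega)$. The function $w\mapsto\log|Z_j(w\zeta)/\tilde Z_j(w\zeta)|$ is harmonic and bounded by $Ck\Lambda$ on the unit disc. Its $l$th Fourier coefficient on the boundary of $D(1-t,t/4)$ is therefore at most $Ck\Lambda4^{-|l|}$. By trigonometric interpolation and the maximum principle,
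\begin{equation}\label{eq:known}
\bigl|\log|Z_j/\tilde Z_j|\bigr|\le X^{2-K'}\quad\text{on }D\bigl((1-t)\zeta,\,t|\zeta|/4\bigr).
\end{equation}

Let $|z_1|\le1-\eta/2$ and $r=r_{f_*}(z_1)$. There is an eigenvalue $\zeta$ with $|\zeta|\ge1/2$ and $|\zeta-z_1|\le2r$. If $r=1$, take $\zeta=1$. Otherwise take $\zeta=1/\bar z_0$, where $z_0$ is a zero at distance $r$ from $z_1$ of one of the three determinants of $f_*$. Choose $t\in(r/8,r/4]$ and put $z_2=(1-t)\zeta$, so that $|z_2-z_1|\le3r$.

For $0\le\tau\le1$, the point $z_1+\tau(z_2-z_1)$ has distance at least $\tau t$ from the unit circle. Together with Lemma \ref{lem:geometry}, this shows that its distance from the zeros of $Z_j\tilde Z_j$ is at least
\[
\max(c_0r-3\tau r,\ \tau t)\ge cr.
\]
Thus $\varphi=Z_j'/Z_j-\tilde Z_j'/\tilde Z_j$ is holomorphic and bounded by $X^C$ within distance $cr/2$ of the segment from $z_1$ to $z_2$. By \eqref{eq:known}, $|\varphi|\le X^{C-K'}$ on $D(z_2,t/16)$. A bounded number of applications of the three-circles theorem along the segment gives $|\varphi(z_1)|\le X^{C-cK'}$, where $c$ and $C$ do not depend on $K'$. Choose $K'$ so that this is at most $X^{-K}$, and integrate $\varphi$ from the origin.
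\end{proof}

The accuracy is the same before and after this step, so it can be iterated.

\begin{lemma}\label{lem:transform}
The class $\F_{p,k}$ can be split into at most $\exp(C\min(k,m)\sqrt p\,\Lambda^8)$ parts, within each of which
\[
|\mathcal Lf(1+i\omega,n)-\mathcal L\tilde f(1+i\omega,n)|\le C/X,\qquad|\omega|\le X,\quad n\le m.
\]
\end{lemma}

\begin{proof}
Suppose first that $k\le m$. The whole class has $d_1$-diameter zero. Applying Lemma \ref{lem:step} $\lceil\log_2X\rceil$ times gives $\exp(Ck\sqrt p\,\Lambda^8)$ parts of $d_{1/X}$-diameter at most $X^{-K}$. By \eqref{eq:psi}, each part determines $H(1+i\omega,z)$ to within $CX^{3-K}$ for $\omega\in\Gamma$ and $|z|\le\xi^2$. Since $\xi^{2m}\ge c$, it determines the first $m$ coefficients to the same accuracy. These are Lipschitz in $\omega$ with constant one, and the claim follows.

If $m<k$, apply Lemma \ref{lem:curve} to $\mb G_1$ and $\mb G_3$ with accuracy $X^{-6}$, with $w=X^{-1/m}$, and with the cyclic permutation matrix of order $3m$ as $\mb G_*$. This costs entropy $Cm\sqrt p\,\Lambda^5$. As $|H|\le1$, we have $\log|1-\chi|=-\Re\chi+O(\varepsilon^2)$. Each part thus determines $\Re H(1+i\omega,\xi w\zeta)$ to within $CX^{-3}$ at all $3m$th roots of unity $\zeta$. For $1\le n\le m$, the average of these values against $\zeta^{-n}$ is
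\[
\tfrac12(\xi w)^n\mathcal Lf(1+i\omega,n)+O(w^{2m}).
\]
The claim follows from $(\xi w)^n\ge c/X$ and $w^{2m}=X^{-2}$.
\end{proof}

\subsection{Entropy of the model class}\label{sec:entropy}

\begin{theorem}\label{thm:main}
Let $1\le k\le p$, $m\ge1$, $0<a<b$ and $0<\delta<1$. With respect to the distance
\[
b\sup\bigl\{|f(y,n)-\tilde f(y,n)|:\ a\le y\le b,\ n\le m\bigr\},
\]
the $\delta$-entropy of $\F_{p,k}$ is at most
\[
C\min(k,m)\sqrt p\,\log^8\left(\frac{2pmb}{a\delta}\right).
\]
If $p\ge C$, $b\ge8a$ and $\delta\le1/(2p)$, it is at least $c\min(k,m)\sqrt p$.
\end{theorem}

\begin{proof}
The class is invariant under changes of time scale, so let $b=1$.

For the upper bound we first need some regularity. The function $\mathcal Lf(\cdot,n)$ is strictly proper rational and bounded by one on the imaginary axis. It has at most $np$ poles $\lambda$, all of them eigenvalues of $\mb T_0$. Lemma \ref{lem:count} with $\kappa=15p$ gives $\Re\lambda\le-|\lambda|/(15p)$. On the two rays $\Re s=-|s|/(30np^2)$ we therefore have $|s-\lambda|\ge c|s|/p$. Cancelling the poles as in \eqref{eq:logF}, we find on these rays that
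\[
|\mathcal Lf(s,n)|\le\prod_\lambda\left(1+\frac{2|\Re s|}{|s-\lambda|}\right)\le C.
\]
Laplace inversion along the rays yields
\begin{equation}\label{eq:regular}
f(y,n)\le Cnp^2/y,\qquad|\partial_yf(y,n)|\le C(np^2/y)^2.
\end{equation}

Let $f$ and $\tilde f$ lie in the same part in Lemma \ref{lem:transform}, let $n\le m$, and put $u(y)=e^{-y}(f-\tilde f)(y,n)\mb 1_{y>0}$. Then $\int|u|\le2$, and $|u|+|u'|\le L:=C(mp^2/a)^2$ on $[a/2,\infty)$. Let $\Phi$ be the Fej\'er kernel of bandwidth $\sqrt X$, so that $\Phi(t)\le CX^{-1/2}t^{-2}$. Fourier inversion and Lemma \ref{lem:transform} give $|u*\Phi|\le CX^{-1/2}$. If $X^{-1/8}\le a/2$, splitting the convolution at $|t|=X^{-1/8}$ gives $|u-u*\Phi|\le CLX^{-1/8}$ on $[a,1]$. The choice $X=(CL/\delta)^8$ proves the upper bound.

For the lower bound, let $n_0=\min(k,m,\lfloor p/4\rfloor)$. Take $n_0$ counted phases in series and $\lfloor p/2\rfloor$ uncounted phases in series, all with rate $p$. For $p/4<l\le p/2$, allow a jump from the $n$th counted phase to the uncounted phase from which $l-n$ sojourns remain. This realizes every mixture of the densities $g_{l,n}$ under which $N=n\le n_0$ and $Y$ is Erlang with $l$ stages and rate $p$.

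Keep $c\sqrt p$ values of $l$ which are more than $4\sqrt p$ apart. The sets $\{(y,n):|y-l/p|\le2/\sqrt p\}$ are disjoint and lie in $[1/8,1]\times\{1,\dots,n_0\}$. By Chebyshev's inequality, each $g_{l,n}$ puts mass at least $3/4$ on its own set. Integrating over these sets, we get for all real $v_{l,n}$ that
\begin{equation}\label{eq:simplex}
\sum_{j\le n_0}\int_{1/8}^1\Bigl|\sum_{l,n}v_{l,n}g_{l,n}(y,j)\Bigr|\,dy\ge\frac12\sum_{l,n}|v_{l,n}|.
\end{equation}
The mixing weights range over a simplex with $d\ge c\min(k,m)\sqrt p$ vertices. By \eqref{eq:simplex}, a part of diameter $\delta$ corresponds to a set of weights of $\ell^1$-diameter at most $2n_0\delta\le1/4$. Comparing volumes, we need at least $2^{d-1}$ parts.
\end{proof}

\section{Application: Choosing the number of phases}\label{sec:app}

Let $(Y_i,N_i)$, $i=1,\dots,M$, be independent with an arbitrary density $f_0$, where $M\ge2$. Write $\ell(f)=\sum_i\log f(Y_i,N_i)$ for the log-likelihood, $h^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2$ for the squared Hellinger distance, and $\KL(f_0,f)=\int f_0\log(f_0/f)$. Integrals include summation over $n$. We assume that for some constant $A\ge1$ and some $m\le M^A$,
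\begin{equation}\label{eq:window}
\mathbb P\left(M^{-A}\le Y\le M^A,\ N\le m\right)\ge1-M^{-2}.
\end{equation}
If $Y$, $1/Y$ and $N$ have finite moments of some positive order, this holds with a suitable $A$ and $m=\lfloor M^A\rfloor$.

\subsection{Penalized likelihood}
Given a penalty $\operatorname{pen}(p,k)\ge c\sqrt p$, a \emph{penalized estimator} is a measurable choice of $(\hat p,\hat k)$ and $\hat f\in\F_{\hat p,\hat k}$ which maximizes $\ell(f)-\operatorname{pen}(p,k)$ to within one. The supremum is finite by \eqref{eq:regular}. No bounds are imposed on the rates or on $p$. Define
\[
\mathcal D(p,k)=C_A\min(k,m)\sqrt p\,\log^8(pM),
\]
where $C_A$ is sufficiently large in terms of $A$.

\begin{theorem}\label{thm:oracle}
Assume \eqref{eq:window}. With probability at least $1-2/M$,
\begin{equation}\label{eq:dev}
\ell(f)-\ell(f_0)\le-Mh^2(f,f_0)+\mathcal D(p,k)\quad\text{for all }k\le p\text{ and all }f\in\F_{p,k}.
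\end{equation}
The estimator with penalty $\mathcal D$ satisfies
\[
\mathbb E\,h^2(\hat f,f_0)\le\inf_{k\le p}\ \inf_{f\in\F_{p,k}}\left\{\KL(f_0,f)+\frac{\mathcal D(p,k)+6}{M}\right\}.
\]
The same holds if the maximization and the infimum are both restricted to a given set of pairs $(p,k)$.
\end{theorem}

\begin{proof}
Let $W$ be the window in \eqref{eq:window}. It contains the sample with probability at least $1-1/M$. Apply Theorem \ref{thm:main} on $W$ with $\delta=1/(2mM^2)$. For each part, choose a member $\tilde f$ and put $u=(\tilde f+\delta M^{-A})\mb 1_W$. Every $f$ in the part satisfies $f\le u\le f+2\delta M^{-A}$ on $W$, so
\[
\int\sqrt{uf_0}\le1-\tfrac12h^2(f,f_0)+1/M.
\]
By Markov's inequality for $\prod_i\sqrt{u/f_0}(Y_i,N_i)$, with probability at least $1-e^{-x}$,
\[
\ell(u)-\ell(f_0)\le2M\log\int\sqrt{uf_0}+2x\le-Mh^2(f,f_0)+2+2x
\]
for every $f$ in the part. Let $x$ be the entropy plus $\log(2Mp^3)$. A union bound over the parts and the pairs $(p,k)$ gives \eqref{eq:dev}.

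Fix $f\in\F_{p,k}$. On the event \eqref{eq:dev}, the definition of $\hat f$ gives
\[
Mh^2(\hat f,f_0)\le\ell(f_0)-\ell(f)+\mathcal D(p,k)+1.
\]
Since $\mathbb P(\ell(f)-\ell(f_0)>x)\le e^{-x}$, we have
\begin{equation}\label{eq:plus}
\mathbb E\,(\ell(f_0)-\ell(f))_+\le M\KL(f_0,f)+1.
\end{equation}
Take expectations, using $h^2\le2$ on the complementary event.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $C\le p\le M^A$, $k\le p$ and $m\le M^A$. Over the densities in $\F_{p,k}$ with $N\le m$ and $\mathbb E(Y+1/Y)\le6$, the minimax risk $\mathcal R$ in squared Hellinger distance satisfies
\[
c\min\left\{1,\frac{\min(k,m)\sqrt p}{M}\right\}\le\mathcal R\le C_A\frac{\min(k,m)\sqrt p}{M}\log^8M.
\]
The upper bound is attained by maximizing the likelihood over $\F_{p,k}$ to within one.
\end{theorem}

\begin{proof}
Condition \eqref{eq:window} holds with $\max(A,5)$ in place of $A$, so the upper bound is Theorem \ref{thm:oracle} for a single pair.

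The Erlang mixtures in the proof of Theorem \ref{thm:main} satisfy both constraints. A sample from such a mixture can be simulated from a sample of its $d$ component labels. By \eqref{eq:simplex}, projecting a density estimator onto the mixtures in $L^1$ gives an estimator of the weights whose $\ell^1$ error is at most $4\int|\hat f-f_0|\le8h(\hat f,f_0)$. The minimax $\ell^1$ risk for a distribution on $d\ge2$ points is at least $c\min(1,\sqrt{d/M})$, by Assouad's lemma \citep[Section 2.7]{Tsy}. Jensen's inequality completes the proof.
\end{proof}

\subsection{Comparison with AIC and BIC}
Fix $m\ge1$, $\beta>0$ and $B_0\ge2$; constants may now depend on them. Let $\mathcal H$ be the set of densities
\[
f_0(y,n)=m^{-1}e^{-y}g_n(e^{-y}),\qquad n\le m,
\]
where $g_n\ge1/2$ has $\beta$-H\"older norm at most $B_0$ on $[0,1]$. The substitution $x=e^{-y}$ turns this into a standard density estimation problem, with minimax rate $M^{-2\beta/(2\beta+1)}$ \citep{Tsy}. Condition \eqref{eq:window} holds with $A=3$ for large $M$.

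\begin{lemma}\label{lem:approx}
For $p\ge C$ and $f_0\in\mathcal H$, there is $f\in\F_{p,m}$ with $\KL(f_0,f)\le Cp^{-\beta}$.
\end{lemma}

\begin{proof}
Let $l=p-m-1$ and $r=\lfloor c\sqrt l\rfloor$. By Jackson's theorem there are polynomials $q_n\ge1/4$ of degree at most $r$, with the same integrals as the $g_n$, such that $\|q_n-g_n\|_\infty\le Cr^{-\beta}$. Let $f_\infty$ be the density with $q_n$ in place of $g_n$. Bounding $\KL$ by the $\chi^2$ divergence gives $\KL(f_0,f_\infty)\le Cp^{-\beta}$.

The Bernstein operator $\mathcal B_l$ preserves the polynomials of degree at most $r$. For these,
\[
\|\mathcal B_lq-q\|_\infty\le l^{-1}\|x(1-x)q''\|_\infty\le2r^2l^{-1}\|q\|_\infty,
\]
by Taylor's formula and the inequalities of Bernstein and Markov \citep{DL}. If $c$ is small, a Neumann series gives $q_n=\mathcal B_l\tilde q_n$ with $\|\tilde q_n-q_n\|_\infty\le1/4$. Thus $\tilde q_n\ge0$, and $f_\infty(\cdot,n)$ is a nonnegative combination of the functions $e^{-(j+1)y}(1-e^{-y})^{l-j}$, $0\le j\le l$.

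Up to normalization, these are the densities of the passage times through phases in series with rates $j+1,\dots,l+1$. Put $m$ counted phases in series, with rate $\lambda\ge2$, in front of these $l+1$ phases. This gives $f_\lambda\in\F_{p,m}$ such that $f_\lambda(\cdot,n)$ is the convolution of $f_\infty(\cdot,n)$ with an Erlang density with $n$ stages and rate $\lambda$. As $\lambda\to\infty$, we have $f_\lambda\to f_\infty$ pointwise, and $c\min(1,y)^m\le e^yf_\lambda(y,n)\le C$. By dominated convergence, $\KL(f_0,f_\lambda)\to\KL(f_0,f_\infty)$.
\end{proof}

\begin{theorem}\label{thm:aic}
For large $M$, the estimator with penalty $\mathcal D$, which does not depend on $\beta$, satisfies
\[
\sup_{f_0\in\mathcal H}\mathbb E\,h^2(\hat f,f_0)\le CM^{-2\beta/(2\beta+1)}\log^8M.
\]
Suppose instead that, for some $\gamma>1/2$, the penalty satisfies $\operatorname{pen}(p,k)\ge cp^\gamma$ for all $k$, and $\operatorname{pen}(p,m)\le Cp^\gamma\log M$. Then every penalized estimator satisfies
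\[
\sup_{f_0\in\mathcal H}\mathbb E\,h^2(\hat f,f_0)\ge M^{-\beta/(\beta+\gamma)-o(1)}.
\]
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{thm:oracle} and Lemma \ref{lem:approx} with $p=\lceil M^{2/(2\beta+1)}\rceil$.

For the second, let constants depend also on the penalty. Put $p_1=\lceil M^{1/(\beta+\gamma)}\rceil$, and let $f\in\F_{p_1,m}$ be given by Lemma \ref{lem:approx}. By \eqref{eq:plus} and Markov's inequality, with probability at least $1/2$ we have both \eqref{eq:dev} and $\ell(f_0)-\ell(f)\le Cp_1^\gamma$. On this event,
\[
c\hat p^{\,\gamma}\le\ell(\hat f)-\ell(f)+\operatorname{pen}(p_1,m)+1\le\mathcal D(\hat p,\hat k)+Cp_1^\gamma\log M.
\]
Since $\gamma>1/2$, it follows that $\hat p\le p_2:=\lceil p_1\log^CM\rceil$. This holds for every $f_0\in\mathcal H$.

For small $\tau$, the class $\mathcal H$ contains $\exp(c\tau^{-1/\beta})$ densities at mutual $L^1$ distance at least $\tau$ on $[1,2]\times\{1\}$. This is the usual construction with disjoint bumps and the Varshamov--Gilbert bound \citep[Section 2.6]{Tsy}. Take $\tau=(C'\sqrt{p_2}\log^8M)^{-\beta}$ with $C'$ large. By Theorem \ref{thm:main} on the same window, $\F_{p_2,p_2}$ splits into fewer parts than this, each of diameter at most $\tau/4$. Hence some $f_0\in\mathcal H$ has $L^1$ distance at least $\tau/4$ from all of $\F_{p_2,p_2}$. At this $f_0$ the risk is at least $c\tau^2=M^{-\beta/(\beta+\gamma)-o(1)}$.
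\end{proof}

\subsection{Discussion}
AIC and BIC with $p^2+k$ parameters correspond to $\gamma=2$. With $2p-1$ parameters, or with a count of order $pk$, they correspond to $\gamma=1$. For $\beta=2$ and up to logarithms, their worst-case risks are at least $M^{-1/2}$ and $M^{-2/3}$ respectively, while the penalty $\mathcal D$ attains $M^{-4/5}$. The over-penalization reported by \cite{BG} therefore persists in large samples, and correcting for non-identifiability does not remove it.

The results identify the powers of $p$ and $k$ in the penalty. We have not optimized the constant or the exponent $8$, and for models with a handful of phases the multiplier would have to be calibrated, for instance by simulation. The statistical results also concern near-global maximizers of the likelihood, which the EM algorithm need not find.

\section{Conclusion}\label{sec:con}
We have shown that joint discrete and continuous phase-type distributions with $p$ phases, $k$ of them counted, have effective dimension $\min(k,m)\sqrt p$ on counts up to $m$. The upper and lower bounds agree up to logarithms for all relative sizes of $p$, $k$ and $m$. The lower bound already holds for acyclic representations with a single rate, so cycles and unequal rates increase the effective dimension by at most logarithmic factors. The same quantity gives the minimax risk and a penalty with an oracle inequality. The exact logarithmic factors remain open, as does the corresponding problem for several continuous rewards.

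\end{document}
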